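# Sharp Average-Case Rates of Dual Projected Gradient Descent for Locally Low-Rank Denoising

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dual projected gradient descent (D-PGD) for locally low-rank (LLR) denoising converges geometrically under a condition that noisy data satisfy almost surely. We determine what remains of this rate on average. Our setting is an arbitrary real image series with at least three frames, observed in Gaussian noise and regularized on all cyclic $B\times B$ windows with $B\ge4$. The algorithm starts at zero. Once the image sides exceed a constant multiple of $B$, the mean squared distance of the $t$-th primal iterate from the solution is $\Theta(t^{-3/2})$. For every $\delta>0$ and all sufficiently large images, the expected dual gap is $\Omega(t^{-1-\delta})$ for D-PGD, and $\Omega(t^{-2-\delta})$ for its Nesterov acceleration under any restart rule. Thus the classical exponents 1 and 2 cannot be improved uniformly in the image size, even on average. The lower bounds come from a point-line configuration that performs repeated squaring and can be drawn with square windows.**

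## I. Introduction

LLR denoising treats a series of $m$ frames with $n$ pixels as a matrix $Z\in\mathbb R^{n\times m}$ and computes

$$X^*=\operatorname*{argmin}_X\ \tfrac12\|Z-X\|_F^2+\lambda\sum_g\|Q_gX\|_*,\tag{1}$$

where $Q_g$ extracts the rows in group $g$. In magnetic resonance imaging, the groups are all cyclic $B\times B$ windows. Gu, Trzasko and Banerjee [1] solve (1) by projected gradient descent on the dual. Building on [2], they show that each step multiplies the dual gap by at most $\eta/(\eta+1)$, for some finite $\eta$, provided a dual solution satisfies

$$\lambda\notin\sigma(Y_g^*+Q_gX^*)\quad\text{for all }g.\tag{2}$$

Here $\sigma(\cdot)$ is the set of singular values. Condition (2) says that $Z-X^*$ lies in the relative interior of the regularizer's subdifferential at $X^*$. This holds for almost every $Z$ [3], so noise makes geometric convergence almost sure. One might then hope that it also improves the mean dual gap beyond the general $O(1/t)$ bound.

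In this paper, we show that the exponent does not improve on large images, whatever the clean series, the noise level and $\lambda$. The accelerated variants of [1] likewise cannot beat the exponent 2. For the squared primal error, which is the quantity plotted in the imaging experiments of [1], noise does help. The exponent of D-PGD rises from the guaranteed 1 to exactly $3/2$. These results assume real data, $m\ge3$ and $B\ge4$.

Several works analyze the slow phase that precedes linear convergence, with bounds that depend on margins or regularity constants of the instance [4]–[6]. Exact average-case exponents are known for quadratics with a random Hessian [7]–[9]. Closest to our results is the observation in [10] that the mean error on such quadratics can decay polynomially in fixed dimension, because of rare small eigenvalues. In those works the exponent reflects the assumed spectral distribution. In (1) the linear operator is fixed, only $Z$ is random, and the exponents come from the geometry of overlapping rank constraints.

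Our construction is a pattern near which one window of $X^*$ has a singular value of order $x^{2^k}$, where $x$ is a Lipschitz function of the data. D-PGD needs about $x^{-2^k}$ steps to respond to it. Repeated squaring by incidences is classical [11], as are incidence equations with multiple roots [12]. Squaring also underlies the exponential-size solutions of semidefinite programs [13]. Our local analysis uses the idea of an active manifold [14]. The new steps are to enforce squaring with the full family of square windows, robustly under noise, and to isolate the resulting dynamics from the rest of an arbitrary image.

Section II states the results, and Section III proves the upper bound. Sections IV and V construct and analyze the pattern. Section VI derives the lower bounds, and Section VII concludes.

## II. Convergence Rates for LLR Denoising

### A. D-PGD and Its Accelerated Variants

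The pixels form an $n_x\times n_y$ torus with $n=n_xn_y$. We assume $B\ge4$ and $m\ge3$, and put $d=B^2$. The data are $Z=X^\circ+\sigma W$, where $\sigma>0$, the entries of $W$ are independent standard normal, and $X^\circ$ is any matrix with entries in $[-R,R]$. By rescaling, we take $\lambda=1$. Unmarked norms are Euclidean, and $\|\cdot\|_2$ is the spectral norm.

Let $\mathcal QX=(Q_gX)_g$, and let $\Pi$ be the projection onto $\Omega=\{Y:\|Y_g\|_2\le1\text{ for all }g\}$. The dual problem minimizes $f(Y)=\frac12\|Z-\mathcal Q^*Y\|^2$ over $\Omega$. Write $\mathcal Y$ for its solution set, and put

$$\Delta(Y)=f(Y)-\min_\Omega f,\qquad T(Y)=\Pi\big(Y+\tfrac1d\mathcal Q(Z-\mathcal Q^*Y)\big).$$

Starting from $Y^0=0$, $Y^1=T(0)$ and $\theta_1=1$, the iteration is

$$Y^{t+1}=T\big(Y^t+\beta_t(Y^t-Y^{t-1})\big),\qquad X^t=Z-\mathcal Q^*Y^t.$$

A step either *restarts*, with $\theta_{t+1}=1$ and $\beta_t=0$, or *continues*, with $\theta_{t+1}=(1+\sqrt{1+4\theta_t^2})/2$ and $\beta_t=(\theta_t-1)/\theta_{t+1}$. In the terminology of [1], D-PGD always restarts, ACC never does, and AA decides adaptively. We index the coefficients as in [15]. The sum $\Theta_t=\theta_1+\dots+\theta_t$ equals $t$ for D-PGD and is always at most $t^2$.

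### B. Main Results

Below, $K$ is an absolute constant. The positive constants $c,C$ may depend on $B,m,R,\sigma,k$, but not on the image size or otherwise on $X^\circ$. Constants $c_n,C_n$ may also depend on the image size.

**Theorem 1:** Let $n_x,n_y\ge KB$. For D-PGD and all $t\ge C$,

$$c\,n\,t^{-3/2}\le\mathbb E\|X^t-X^*\|^2\le C_n\,t^{-3/2}.$$

For each such $t$, we also have $\|X^t-X^*\|^2\ge cnt^{-3/2}$ with probability at least $1-\exp(-cnt^{-1/2})$. At fixed image size, $\mathbb E\|X^t-X^*\|^\mu=\Theta(t^{-(\mu+1)/2})$ for every $\mu\ge1$.

**Theorem 2:** Let $k\ge1$ be an integer, $\delta=2^{-k}$, and $n_x,n_y\ge KBk$.

(a) For D-PGD and each $t\ge C$, the bounds
$$\Delta(Y^t)\ge c\,n\,t^{-1-\delta},\qquad \operatorname{dist}(Y^t,\mathcal Y)^2\ge c\,n\,t^{-\delta}$$
hold in expectation, and also with probability at least $1-\exp(-cnt^{-\delta})$.

(b) For every restart rule, which may depend measurably on $Z$, we have $\mathbb E\Delta(Y^t)\ge c_nt^{-2-2\delta}$ for all $t\ge C_n$.

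For comparison, [15] gives, for every $Z$,

$$\Delta(Y^t)\le\frac{dmn}{2t}\ \text{ for D-PGD},\qquad \Delta(Y^t)\le\frac{2dmn}{t^2}\ \text{ for ACC}.\tag{3}$$

**Corollary 3:** Let $\eta$ be the least constant such that D-PGD satisfies $\Delta(Y^{t+1})\le\frac{\eta}{\eta+1}\Delta(Y^t)$ for all $t$. Under the assumptions of Theorem 2, $\mathbb E\eta^\mu=\infty$ for every $\mu>\delta$. Moreover, for every $A>0$, $\mathbb P(\eta\ge n^A)\to1$ as $\min(n_x,n_y)\to\infty$ with $B,m,R,\sigma$ fixed.

### C. Basic Estimates

Expanding $f$ around a solution gives, for $Y\in\Omega$,

$$\Delta(Y)=\tfrac12\|Z-\mathcal Q^*Y-X^*\|^2+\sum_g\Gamma_g(Y),\tag{4}$$

where $\Gamma_g(Y)=\|Q_gX^*\|_*-\langle Q_gX^*,Y_g\rangle\ge0$. We also use [15, Lemma 2.3]: for all $Y$ and all $U\in\Omega$,

$$f(T(Y))+\tfrac d2\|T(Y)-U\|^2\le f(U)+\tfrac d2\|Y-U\|^2.\tag{5}$$

**Lemma 4:** For every sequence of restarts, every $U\in\Omega$ and every $t\ge1$,
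$$\|Y^t-U\|^2\le13\big(\|Y^1-U\|^2+\tfrac2d\Theta_t\Delta(U)\big).$$

*Proof:* We use the potential of [15], centered at $U$. Put
$$\omega=\tfrac2d\Delta(U),\qquad \hat Y^t=Y^{t-1}+\theta_t(Y^t-Y^{t-1}),\qquad E_t=\tfrac2d\theta_t^2\Delta(Y^t)+\|\hat Y^t-U\|^2.$$
At a continuing step, apply (5) with comparison point $(1-\theta_{t+1}^{-1})Y^t+\theta_{t+1}^{-1}U$. Convexity gives $E_{t+1}\le E_t+\theta_{t+1}\omega$. At a restart, (5) gives $E_{t+1}\le\|Y^t-U\|^2+\omega$.

Since $Y^{t+1}$ is a convex combination of $Y^t$ and $\hat Y^{t+1}$, the quantity $\max(E_t,\|Y^t-U\|^2)$ increases by at most $\theta_{t+1}\omega$ in either case. Finally, $Y^2=T(Y^1)$ and $\theta_2\le2$, so (5) bounds this quantity at $t=2$ by $13(\|Y^1-U\|^2+\omega)$. ∎

**Lemma 5:** For D-PGD and $t\ge2$, there is a shift $\zeta^t$ with $\|\zeta^t\|\le C_n/t$ such that each $Y_g^t$ is a subgradient of the nuclear norm at $Q_gX^t+\zeta^t_g$.

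*Proof:* Put $\zeta^t=(dI-\mathcal Q\mathcal Q^*)(Y^{t-1}-Y^t)$. The optimality condition for $\Pi$ says that $\mathcal QX^t+\zeta^t$ is normal to $\Omega$ at $Y^t$, which is the subgradient claim. By (5),
$$\tfrac d2\|Y^s-Y^{s-1}\|^2\le\Delta(Y^{s-1})-\Delta(Y^s).$$
The left side is nonincreasing in $s$ because $T$ is nonexpansive. Sum over $\lfloor t/2\rfloor<s\le t$ and apply (3). ∎

## III. Upper Bound for D-PGD

Let $\Phi(Z,\zeta)$ and $X(Z,\zeta)$ be the minimum value and the minimizer of
$$\tfrac12\|X-Z\|^2+\sum_g\|Q_gX+\zeta_g\|_*.$$
Then $X^*=X(Z,0)$, and $X^t=X(Z,\zeta^t)$ by Lemma 5. The shift depends on the noise, so we bound all shifts at once.

**Lemma 6:** For every $s>0$, $\ \mathbb E\max_{\|\zeta\|\le s}\|X(Z,\zeta)-X(Z,0)\|\le C_ns$.

*Proof:* We use three standard facts [16]. Semialgebraic families of nonempty sets have semialgebraic selections. Semialgebraic maps are differentiable almost everywhere. In a semialgebraic family of univariate functions, the number of monotone pieces is uniformly bounded.

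Select a maximizer $\zeta(Z)$ that is semialgebraic in $(Z,s)$, and put $\phi(Z)=\Phi(Z,\zeta(Z))-\Phi(Z,0)$. Then $|\phi|\le\sqrt{mn}\,s$. The function $\Phi$ is convex, and at $(Z,\zeta)$ it has a subgradient $(Z-X(Z,\zeta),Y)$ with $Y\in\Omega$. The subgradient inequality is an equality at its base point, so differentiating it there gives, for almost every $Z$,

$$\nabla\phi(Z)=X(Z,0)-X(Z,\zeta(Z))+\zeta'(Z)^*Y.\tag{6}$$

Let $u$ be $\phi$ or a coordinate of $\zeta$. On any line parallel to a coordinate axis, $u$ is bounded by $C_ns$ and has at most $C_n$ monotone pieces. Hence $\int|\partial_ju|\,dZ_j\le C_ns$. The entries of $Z$ are independent with bounded densities, so $\mathbb E\|\nabla u\|\le C_ns$. The lemma now follows from (6). ∎

Lemmas 5 and 6 give $\mathbb E\|X^t-X^*\|\le C_n/t$. By (3) and (4), $\|X^t-X^*\|\le C_n/\sqrt t$ for every $Z$. Therefore $\mathbb E\|X^t-X^*\|^\mu=O(t^{-1-(\mu-1)/2})$, which proves the upper bounds in Theorem 1.

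## IV. A Slow Pattern for Sliding Windows

Fix $k\ge1$, and put $N=2^k$ and $L=3k$.

### A. Repeated Squaring

We represent projective points by vectors in $\mathbb R^3$ and write $[\cdot,\cdot,\cdot]$ for the determinant. A *configuration* consists of points $p_l,q_l,w_l,z_l$ for $0\le l\le L$, and one further point $r$. For $l=0,3,\dots,L-3$, we identify $w_{l+2}=p_l$ and $z_{l+2}=q_l$. The following triples must be linearly dependent:

$$(p_l,w_l,q_l)\ \ (l\le L),\qquad (p_l,z_l,p_{l+1}),\ (q_l,z_l,q_{l+1})\ \ (l<L),\qquad (p_L,z_L,r).\tag{7}$$

The *base configuration* has $k$ stages. In the stage starting at $l=3j$, let $e,e',e''$ be the standard basis vectors with indices $2j,2j+1,2j+2$ modulo 3. Set

$$p_l=q_l=e,\qquad p_{l+1}=q_{l+1}=e',\qquad p_{l+2}=q_{l+2}=p_{l+3}=q_{l+3}=e'',$$
$$z_l=e+e',\qquad z_{l+1}=e'+e'',\qquad w_l=w_{l+1}=(1,1,1).$$

Finally, set $w_L=(1,1,1)$, $z_L=e$ and $r=e''$, using the vectors of the last stage. Every triple in (7) then spans a plane. A *unit* is a smooth function that is nonzero at the base.

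**Lemma 7:** The determinants of the triples (7) have independent differentials at the base, so nearby configurations form a manifold. On it there is a smooth function $x$, vanishing at the base with nonzero differential, such that $[p_L,z_L,q_L]$ is a unit times $x^N$.

*Proof:* Introduce the points in the order $p_0,w_0,q_0$, then $z_l,p_{l+1},w_{l+1},q_{l+1}$ for each $l<L$, and then $z_L,r$, skipping points already introduced. Each of $q_0,p_{l+1},r$ must satisfy one new linear equation, which is nontrivial. Each $q_{l+1}$ must satisfy two. These are independent because $[q_l,z_l,w_{l+1}]\ne0$ at the base. This triangular structure proves the first claim.

Write $q_l=\alpha_lp_l+x_lw_l$ and $p_{l+1}=\gamma_lp_l+\gamma_l'z_l$. Here $\alpha_l,\gamma_l$ are units, and $x=x_0$ is a free parameter. Expanding $[q_l,z_l,q_{l+1}]=0$ gives

$$x_{l+1}[q_l,z_l,w_{l+1}]=-\alpha_{l+1}\gamma_l\,x_l\,[w_l,z_l,p_l].$$

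The last determinant is a unit unless $l=3j+2$. In that case it equals
$$[p_{3j},q_{3j},p_{3j+2}]=x_{3j}[p_{3j},w_{3j},p_{3j+2}],$$
which is a unit times $x_{3j}$. So $x_{3j+3}$ is a unit times $x_{3j}^2$. Finally, $[p_L,z_L,q_L]=x_L[p_L,z_L,w_L]$ is a unit times $x_L$. ∎

Rescaling the vectors changes $x$ by a unit. From now on we compute it from vectors of length one.

### B. Drawing the Configuration

Describe each stage by six successive lists, with subscripts relative to the start of the stage:

1. $p_0\ w_0\ q_0$
2. $p_0\ p_1\ z_0\ q_1\ q_0$
3. $p_0\ p_1\ w_1\ q_1\ q_0$
4. $p_0\ p_1\ p_2\ z_1\ q_2\ q_1\ q_0$
5. $p_0\ p_2\ q_2\ q_0\ q_3$
6. $p_2\ p_3\ q_0\ q_3$

After the last stage, append the lists $p_L\,w_L\,q_L$ and $p_L\,z_L\,r$. Each triple of (7) occupies three adjacent places in some list. Number the triples in this order by *times* $1,\dots,J$.

Each point occurs in consecutive lists only, and points keep their relative order. We can therefore give the points distinct integer *heights* of size $O(k)$ that increase along every list, except that $r$ takes the height of $q_L$.

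Draw each point as a horizontal segment at its height, spanning the times of its triples. The points $q_L$ and $r$ share one segment. Draw each triple as a vertical segment at its time, spanning the heights of its points. Extend all segments by $1/4$ at both ends. The segment of a triple crosses exactly the segments of its three points.

Let $b=B-1$, and map time $j$ and height $h$ to the pixel $20b(j+h,j-h)$. We use the following terms.

- A horizontal segment becomes a *chain*, consisting of windows whose main diagonals tile the segment. Consecutive windows share one pixel, called a *joint*. Every crossing is a joint.
- A vertical segment becomes a *band*, consisting of all windows whose antidiagonals lie in the segment.
- On the shared segment, the window starting at time $J-\frac12$ is the *probe*, denoted $\star$. It separates the chain of $q_L$ from the chain of $r$ and belongs to neither. It meets them in joints $a$ and $a'$, respectively. Its other pixels are *private*.
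- The *core* is a square of side $O(Bk)$ containing the drawing with a wide margin. Its remaining pixels are *filler*.

No window meets two bands, or a band and the probe, or a band and a chain that do not cross. Only the probe meets two chains.

Place the core in a fixed torus, with a margin of at least $2B$ on every side, and call all other pixels the *moat*. Until Section VI we work on this torus, and constants may depend on it.

Assign a subspace of $\mathbb R^m$ to each pixel. A chain pixel receives the span of its point. Any other pixel of a band, called a *band pixel*, receives the plane of its triple. Private and filler pixels receive $\mathbb R^3\subseteq\mathbb R^m$, and moat pixels receive $\{0\}$.

Define an image $X^{\rm b}$ as follows. Chain pixels carry their base vectors, private pixels carry the base vector of $q_L$, and the moat is zero. Band and filler pixels carry generic vectors of their subspaces.

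For a small $\nu>0$, give weight $\nu$ to band pixels, $\nu^2$ to $a$ and $a'$, $\nu^3$ to filler, and 1 to all other pixels. The *pattern* $\bar X$ is obtained by multiplying each row of $X^{\rm b}$ by its weight and by a large number $M$.

### C. Properties of the Pattern

Let $\ell_g$ be the rank of $Q_g\bar X$. For a block near $Q_g\bar X$ with singular vectors $u_i,v_i$, put $P_g=\sum_{i\le\ell_g}u_iv_i^T$. Let $\mathcal N_g$ be the space of matrices whose columns are orthogonal to $u_1,\dots,u_{\ell_g}$ and whose rows are orthogonal to $v_1,\dots,v_{\ell_g}$. Both depend smoothly on the block. We write $P_g(X)$ and $\mathcal N_g(X)$ for their values at $Q_gX$.

Every nuclear-norm subgradient at such a block has the form $P_g+F$, with $F\in\mathcal N_g$ and $\|F\|_2\le1$. The converse holds if the block has rank $\ell_g$. In particular, $\bar X$ solves (1) for the data
$$\bar Z=\bar X+\mathcal Q^*\bar Y,\qquad\text{where }\bar Y=P(\bar X).$$

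The assignment of subspaces also makes sense for a three-dimensional space $V$ near $\mathbb R^3$ and a configuration in $V$ near the base. Let $\mathcal M$ be the set of images near $\bar X$ whose rows lie in the assigned subspaces for some such choice. The space $V$ and the projective points are smooth functions of the image. By Lemma 7, $\mathcal M$ is a smooth manifold and $x$ is a smooth function on it.

**Lemma 8:** On $\mathcal M$, every window $g\ne\star$ has rank $\ell_g$. For $X\in\mathcal M$ near $\bar X$, the operator $\mathcal Q^*$ maps
$$\{F:\ F_\star=0,\ F_g\in\mathcal N_g(X)\text{ for all }g\}$$
onto the normal space of $\mathcal M$ at $X$, with a uniformly bounded right inverse.

*Proof:* Suppose $g\ne\star$ contains a private pixel. Then it contains two filler pixels, at or next to the ends of its antidiagonal, so its rank is three. In any other window $g\ne\star$, the assigned subspaces are nested. The largest possible rank then depends only on their dimensions, and $\bar X$ attains it by genericity. Lower semicontinuity of rank proves the first claim.

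It follows that the image under $\mathcal Q^*$ of the displayed space is normal to $\mathcal M$. Its dimension cannot drop near $\bar X$, so it suffices to prove surjectivity at $\bar X$. Suppose that $Q_gH\perp\mathcal N_g(\bar X)$ for all $g\ne\star$. We must show that $H$ is tangent to $\mathcal M$.

Let $V_g$ be the row space of $Q_g\bar X$. The assumption means that there are linear maps $\phi_g:V_g\to\mathbb R^m/V_g$ with
$$H_i+V_g=\phi_g(\bar X_i)\qquad(i\in g).$$
Windows inside the moat force $H=0$ there. Two windows with the same row space have the same map if their common pixels span that space. Hence each chain has a single map. So does each band, since consecutive windows share at least two band pixels.

Next consider the filler. Windows in the core that contain two given filler pixels have the same map, because they are connected by unit shifts whose overlaps have rank three. Also, the filler is connected by king moves together with antidiagonal jumps over single joints. To see this, move from a filler pixel antidiagonally away from the nearest chain, and then diagonally away from the nearest band, until you reach the margin or come next to an antidiagonal of half-integer time. Such antidiagonals avoid the bands, meet chains only at joints, and reach the margin.

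Any three consecutive pixels of such a walk fit in a window, since $B\ge4$. Thus one map $\phi:\mathbb R^3\to\mathbb R^m/\mathbb R^3$ serves all filler pixels. Subtracting the corresponding infinitesimal rotation of $V$, we may assume $\phi=0$.

Every private pixel, and some pixel of every chain, shares a window with three filler pixels. Each band's plane is spanned by its crossing pixels. Hence all rows of $H$ now lie in $\mathbb R^3$. The maps of the chains give velocities for the points, and the maps of the bands give velocities for the planes. These agree at the crossings, so the linearized equations (7) hold. By Lemma 7, the velocities come from a curve of configurations. What remains of $H$ moves each pixel within its own subspace, and is also tangent to $\mathcal M$. ∎

**Lemma 9:** If $\nu$ is small enough and then $M$ is large enough, the following hold.

(a) There is $\bar F$ with $\bar F_g\in\mathcal N_g(\bar X)$ for all $g$, $\mathcal Q^*\bar F=0$, and $\|\bar F_g\|_2\le4/5$ for $g\ne\star$. The only nonzero rows of $\bar F_\star$ are $\bar v/\sqrt2$ at $a$ and $-\bar v/\sqrt2$ at $a'$. Here $\bar v\in\mathbb R^3$ is a unit normal to the plane of the last triple.

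(b) For the data $\bar Z$, the first iterate satisfies $\|Y^1-\bar Y\|\le1/100$.

*Proof:* (a) The chains of $r,p_L,p_{L-1},q_{L-1},q_L$ are joined into a cycle by four bands and the probe. At the base, the five points coincide, and so do the four planes.

Successive crossing pixels on this cycle carry equal rows of $X^{\rm b}$. Each such equality is a linear relation among the rows, and these relations sum to zero around the cycle. Split each into relations supported on single windows. Along chains and the probe, use differences of consecutive joints. Along a band, the splitting is possible because the overlap of consecutive windows spans the plane.

Divide each coefficient by the weight of its pixel, and multiply each coefficient vector on the right by $\bar v^T$. The resulting blocks lie in the spaces $\mathcal N_g(\bar X)$, and their image under $\mathcal Q^*$ is zero. The probe block has norm $\sqrt2\,\nu^{-2}$. Its two neighbors on the cycle have norm $\sqrt{\nu^{-4}+1}$, and all other blocks have norm $O(\nu^{-1})$. Normalize the probe block and use $1/\sqrt2<4/5$.

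(b) We first note a fact about polar factors. Split the rows of a matrix $A$ into a heavy part $A_1$ and a light part $A_2$. Suppose the ratio of $\|A_2\|$ to the least nonzero singular value of $A_1$ tends to zero. Then the heavy rows of the polar factor of $A$ approach the row space of $A_1$.

Indeed, the leading $\operatorname{rank}A_1$ left and right singular vectors of $A$ span spaces that approach the column and row spaces of $A_1$. For any other singular triple $(u,s,v)$ with $s>0$, the heavy part of $u$ is $A_1v/s$. It lies in the column space of $A_1$, to which $u$ is asymptotically orthogonal. So it tends to zero, which proves the fact.

Apply this in each window as $\nu\to0$. First take the chain and private pixels as heavy, and then include the band pixels as well. We find that $\mathcal Q^*\bar Y$, which does not depend on $M$, is within $o(1)$ of an image $\Lambda$ whose rows lie in their assigned subspaces and whose probe rows are parallel to $q_L$.

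Fix $\nu$ so that this error is below $1/200$. For large $M$, each block $Q_g(\bar X+\Lambda)$ has rank $\ell_g$, and its nonzero singular values exceed $d$. Hence $\Pi(\mathcal Q(\bar X+\Lambda)/d)$ consists of polar factors, and it tends to $\bar Y$ as $M\to\infty$. Since $Y^1=\Pi(\mathcal Q\bar Z/d)$ and $\Pi$ is nonexpansive, (b) follows. ∎

## V. D-PGD Near the Pattern

Fix $\nu$ and $M$ as in Lemma 9. In this section, $o(1)$ refers to $Z\to\bar Z$.

### A. Structure of the Solution

For $X\in\mathcal M$, let $\epsilon(X)$ be the second singular value of $Q_\star X$. Let $v(X)$ be the unit normal in $V$, close to $\bar v$, of the plane of the last triple. Hats denote rows normalized to length one. Since $\hat X_{a'}\perp v$, Lemma 7 gives

$$D(X):=\langle\hat X_a-\hat X_{a'},v\rangle=\text{unit}\cdot x^N.\tag{8}$$

The directions of all probe rows agree up to $O(\epsilon)$. Therefore $|x|^N\le C\epsilon$.

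Define a smooth map $\pi:\mathcal M\to\mathcal M$ near $\bar X$ as follows. Replace $r$ by the orthogonal projection of $q_L$ onto the plane of the last triple, and turn the chain of $r$ to this direction. Then turn the private pixels to the bisector of $q_L$ and the new $r$. Keep all row lengths. The map $\pi$ fixes $\bar X$, preserves $x$, and satisfies

$$\|\pi(X)-X\|\le C\epsilon(X),\qquad Q_\star\pi(X)=A(X)+x^NG(X).\tag{9}$$

Here $A$ and $G$ are smooth and have rank one, and $G(\bar X)$ is a nonzero multiple of $\bar F_\star$. To obtain this decomposition, write the two joint directions as their mean plus or minus half their difference. That difference is $D(v+O(D))$, so (8) applies.

**Lemma 10:** For $Z$ near $\bar Z$, the following hold, with $x$ and $\epsilon$ evaluated at $X^*$.

(a) $X^*\in\mathcal M$, and some dual solution equals $\bar Y+\tau\bar F+o(1)$ with $|\tau|\le1$.

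(b) $c|x|^N\le\epsilon\le C|x|^N$.

(c) There is $U\in\Omega$ with $U=\bar Y+o(1)$ and $\Delta(U)\le C|x|^N$.

(d) For each fixed small ball $\mathcal B$ about $\bar Z$, the set $\{Z\in\mathcal B:\xi\le x\le2\xi\}$ has volume at least $c\xi$ for all small $\xi>0$.

*Proof:* (a) Let $X$ minimize the objective of (1) over a compact neighborhood of $\bar X$ in $\mathcal M$. Comparison with $\bar X$ and strong convexity give $\|X-\bar X\|\le2\|Z-\bar Z\|$. Put $\Xi=Z-X-\mathcal Q^*P(X)$, so that $\Xi=o(1)$. The first-order condition on $\mathcal M$ provides a subgradient $P_\star(X)+F_\star$ at $Q_\star X$ such that

$$\Xi-Q_\star^TF_\star\ \text{ is normal to }\mathcal M\text{ at }X.\tag{10}$$

We may project the rows of $F_\star$ onto $V$. The result still gives a subgradient. The removed part has columns orthogonal to those of $Q_\star X$ and rows orthogonal to $V$. It is therefore normal to the manifold of rank-three images, which contains $\mathcal M$.

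Any limit point of $F_\star$ lies in $\mathcal N_\star(\bar X)$, has rows in $\mathbb R^3$, and is normal to $\mathcal M$ at $\bar X$. Its private rows vanish, because private pixels move freely in $\mathbb R^3$. Its row $a'$ is parallel to $\bar v$, because $r$ moves freely in its plane. Membership in $\mathcal N_\star(\bar X)$ then makes row $a$ the negative of row $a'$. Thus $F_\star=\tau\bar F_\star+o(1)$ with $|\tau|\le1$.

By Lemma 9(a), the vector in (10) equals $\tau\sum_{g\ne\star}Q_g^T\bar F_g+o(1)$. By Lemma 8, it equals $\sum_{g\ne\star}Q_g^TF_g$ for some $F_g\in\mathcal N_g(X)$ with $F_g=\tau\bar F_g+o(1)$. These blocks have spectral norm below one. So $P(X)+F$ certifies that $X=X^*$.

(b) On $\mathcal M$, the objective is the sum of all singular values of $Q_\star X$ after the first, plus a smooth function with gradient $X-Z+\mathcal Q^*P(X)$. This gradient is $o(1)$ between $X^*$ and $\pi(X^*)$. Comparing these two points and using (9) gives $\epsilon\le C|x|^N+o(1)\epsilon$. The lower bound was noted after (8).

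(c) Let $G'$ be the probe block with rows $v/\|X_a^*\|$ at $a$ and $-v/\|X_{a'}^*\|$ at $a'$, and zeros elsewhere. It tends to a nonzero multiple of $\bar F_\star$. Since $\hat X^*_a-\hat X^*_{a'}=O(\epsilon)$ and $v\perp X^*_{a'}$, it lies within $O(\epsilon)$ of $\mathcal N_\star(X^*)$. Differentiating (8) along a unit tangent vector $H$ gives
$$\langle G',Q_\star H\rangle=dD(H)+O(\epsilon)=O(|x|^{N-1}).$$

Subtract from $F_\star$ a suitable bounded multiple of the projection of $G'$ onto $\mathcal N_\star(X^*)$. This gives $F'_\star\in\mathcal N_\star(X^*)$ with $F'_\star=o(1)$. By (10), the tangential part of $\Xi-Q_\star^TF'_\star$ is $O(|x|^{N-1})$. By Lemma 8, its normal part equals $\sum_{g\ne\star}Q_g^TF'_g$ for some $F'_g\in\mathcal N_g(X^*)$ with $F'_g=o(1)$.

Then $U=P(X^*)+F'$ is feasible, and $\Gamma_g(U)=0$ for $g\ne\star$. Since $N\ge2$, (4) gives
$$\Delta(U)\le C|x|^{2N-2}+C\epsilon\le C|x|^N.$$

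(d) Take images $X\in\pi(\mathcal M)$ tending to $\bar X$, with $x$ nonzero and of a prescribed sign. By (9), $Q_\star X$ has rank two, and its second singular pair satisfies $u_2v_2^T=\pm\bar F_\star+o(1)$. Put $F_\star=u_2v_2^T$. For $g\ne\star$, let $F_g$ be the projection of $\pm\bar F_g$ onto $\mathcal N_g(X)$, with the same sign. Then $X$ solves (1) for the data $X+\mathcal Q^*(P(X)+F)$, which tend to $\bar Z$.

So the Lipschitz function $Z\mapsto x(X^*)$ takes both signs in the interior of $\mathcal B$. Join two such points by a segment. On every nearby parallel segment, the function crosses $[\xi,2\xi]$, and its values lie in that interval on a set of length at least $c\xi$. Fubini's theorem proves (d). ∎

### B. Slow Motion of the Iterates

Let $\mathcal C$ be the union of the windows that meet the core.

**Lemma 11:** There are a ball $\mathcal B$ about $\bar Z$ and a constant $c_1>0$ such that the following hold whenever $Z\in\mathcal B$, $t\ge2$ and $0<\Theta_t|x|^N\le c_1$.

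(a) For every sequence of restarts, $\Gamma_\star(Y^t)\ge c|x|^N$. Also, $Y_\star^t$ is at distance at least $1/2$ from every nuclear-norm subgradient at $Q_\star X^*$.

(b) For D-PGD and $k=1$, $\ \|(X^t-X^*)|_{\mathcal C}\|\ge c|x|-C/t$.

*Proof:* Take $U$ from Lemma 10(c). By Lemma 9(b), a small ball ensures $\|Y^1-U\|\le1/50$ and $\|U-\bar Y\|\le1/20$. For small $c_1$, Lemma 4 gives $\|Y^t-U\|\le1/5$. Hence

$$\|Y^t-\bar Y\|\le1/4.\tag{11}$$

(a) Let $u_2,v_2$ be the second singular pair of $Q_\star X^*$. Since $u_2^TP_\star(X^*)v_2=0$, (11) gives $u_2^TY_\star^tv_2\le1/2$. Thus $\Gamma_\star(Y^t)\ge\epsilon/2$, and Lemma 10(b) applies. Since $\epsilon>0$, every subgradient $S$ has $u_2^TSv_2=1$.

(b) Put $\rho=\|(X^t-X^*)|_{\mathcal C}\|+\|\zeta^t\|$. By Lemma 5 it suffices to show $\rho\ge c|x|$, and we may assume $\rho\le|x|$.

Let $Y^*$ be the dual solution of Lemma 10(a). If $g$ meets the core, then $Y_g^t$ is a subgradient at a block within $\rho$ of $Q_gX^*$. By smoothness of $P_g$ and $\mathcal N_g$, the bounded matrix $Y_g^t-Y_g^*$ lies within $O(\rho)$ of $\mathcal N_g(X^*)$.

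Choose a bounded tangent vector at $X^*$ along which $x$ has derivative one. Let $H$ be its image under the differential of $\pi$. Then $H$ vanishes off the core and is tangent to $\mathcal M$ at $\pi(X^*)=X^*+O(x^2)$. So for $g\ne\star$, the projection of $Q_gH$ onto $\mathcal N_g(X^*)$ is $O(x^2)$. Differentiating (9) shows that the same holds at the probe for $Q_\star H-2xG(X^*)$. Therefore

$$\langle X^*-X^t,H\rangle=\sum_g\langle Y_g^t-Y_g^*,Q_gH\rangle=2x\langle Y_\star^t-Y_\star^*,G(X^*)\rangle+O(\rho+x^2).$$

Because $\epsilon>0$, the block $F_\star$ in Lemma 10(a) has spectral norm one, so $|\tau|=1-o(1)$. By (11),
$$|\langle Y_\star^t-Y_\star^*,\bar F_\star\rangle|\ge3/4-o(1).$$
Since $G(X^*)$ tends to a nonzero multiple of $\bar F_\star$, we obtain $|x|\le C(\rho+x^2)$. For a small ball this gives $\rho\ge c|x|$. ∎

## VI. Application: Noisy Images

### A. Isolating the Pattern

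A *tile* is a square consisting of a core and a moat of width $2B$. Gluing its opposite sides gives a torus of side $O(Bk)$, to which Sections IV and V apply.

**Lemma 12:** Suppose an image contains a tile whose moat pixels satisfy $\|Z_i\|\le1/(2B)$. Run D-PGD on the image and on the glued tile. Whatever the data outside the tile, the two runs have the same blocks $Y_g^t$ for all $g$ meeting the core. They also have the same $X^t$ and $X^*$ on $\mathcal C$.

*Proof:* Call a window *quiet* if it lies in the moat. We show that $\Pi$ never changes a quiet block in either run.

For a moat pixel $i$, let $y=(y_g)_{g\ni i}$ collect its $d$ dual rows. Choose a quiet window containing $i$. Let $\hat y$ equal $Z_i$ in that window and zero in the others. We claim that $\|y-\hat y\|\le\|Z_i\|$ for all moat pixels, after every gradient step and every projection.

This holds at the start. A gradient step projects $y$ orthogonally onto the affine set $\{\sum_gy_g=Z_i\}$, which contains $\hat y$, so it preserves the claim. Each quiet block then has $B^2$ rows of norm at most $1/B$, so $\Pi$ leaves it unchanged. On any other block, $\hat y$ is zero, and $\Pi$ acts as right multiplication by a contraction, which lengthens no row. This proves the claim.

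Every window meeting $\mathcal C$ is quiet or meets the core, and windows of the second kind lie in $\mathcal C$. So the dual rows indexed by $\mathcal C$ obey the same closed recursion in both runs. This gives the statements about $Y^t$ and $X^t$. Letting $t\to\infty$ gives the statement about $X^*$. ∎

### B. Proofs of the Lower Bounds

*Proof of Theorem 2(a):* Choose $K$ so that a tile has side at most $KBk$. The image then contains at least $cn$ disjoint tiles. Take $\mathcal B$ and $c_1$ from Lemma 11 for the glued tile. Since $\bar Z$ vanishes on the moat, we can shrink $\mathcal B$ so that Lemma 12 applies throughout it.

Put $\xi=\frac12(c_1/t)^{1/N}$. Call a tile *good* if its data lie in $\mathcal B$ and its glued problem has $\xi\le x\le2\xi$. The Gaussian density is bounded below on $\mathcal B$, uniformly over clean entries in $[-R,R]$. By Lemma 10(d), for $t\ge C$ each tile is good with probability at least $ct^{-\delta}$, independently of the others.

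The number of good tiles therefore has mean at least $cnt^{-\delta}$. By Chernoff's inequality, it is at least half its mean with probability at least $1-\exp(-cnt^{-\delta})$. By Lemmas 11(a) and 12, each good tile contributes at least $c/t$ to the sum in (4), and at least $1/4$ to $\operatorname{dist}(Y^t,\mathcal Y)^2$. ∎

*Proof of the lower bounds in Theorem 1:* Use the same tiles with $k=1$, so each is good with probability at least $ct^{-1/2}$. By Lemmas 11(b) and 12, the primal error within a good tile is at least $c\xi-C/t$. For large $t$ this is at least $ct^{-1/2}$. Summing squares over good tiles gives the first two claims. A single tile gives $\mathbb E\|X^t-X^*\|^\mu=\Omega(t^{-1/2}t^{-\mu/2})$. ∎

*Proof of Theorem 2(b):* Apply Sections IV and V to the whole torus, with one core, and put $\xi=\frac12(c_1/t^2)^{1/N}$. By Lemma 10(d), with probability at least $c_nt^{-2\delta}$ we have $Z\in\mathcal B$ and $\xi\le x\le2\xi$. On this event, $\Theta_t|x|^N\le c_1$ for every sequence of restarts. Lemma 11(a) and (4) then give $\Delta(Y^t)\ge c_nt^{-2}$. ∎

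*Proof of Corollary 3:* If some tile is good at time $t$, then (3) gives
$$c/t\le\Delta(Y^t)\le Cn\,e^{-(t-1)/(\eta+1)}.$$
Hence $\eta+1\ge(t-1)/\log(Cnt)$. This event has probability at least $ct^{-\delta}$ for all large $t$, which proves the first claim. For the second, take $t=\lceil n^{A+1}\rceil$ and fix $k$ with $\delta(A+1)\le1/2$. The event then has probability at least $1-\exp(-c\sqrt n)$. ∎

## VII. Conclusions

For real LLR denoising with Gaussian noise, $B\ge4$ and $m\ge3$, geometric convergence holds almost surely but fails on average on all sufficiently large images. The mean squared primal error of D-PGD has exact exponent $3/2$. The exponents of the mean dual gap tend to 1 for D-PGD and to 2 for ACC as the image grows, and no restart rule improves on 2 in this limit.

The pattern is large and very rare. Our constants therefore do not reach the image sizes tested in [1], and the results are consistent with the linear convergence observed there. We have not determined whether the upper bound in Theorem 1 can be made proportional to $n$. The primal exponent of the accelerated methods and the case of complex data also remain open.

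## References

[1] Q. Gu, J. D. Trzasko, and A. Banerjee, "Scalable algorithms for locally low-rank matrix modeling," in *IEEE International Conference on Data Mining*, 2017.

[2] Z. Zhou and A. M.-C. So, "A unified approach to error bounds for structured convex optimization problems," *Mathematical Programming*, vol. 165, 2017.

[3] D. Drusvyatskiy and A. S. Lewis, "Generic nondegeneracy in convex optimization," *Proceedings of the AMS*, vol. 139, 2011.

[4] J. Liang, J. Fadili, and G. Peyré, "Activity identification and local linear convergence of forward–backward-type methods," arXiv:1503.03703.

[5] J. Nutini, M. Schmidt, and W. Hare, "'Active-set complexity' of proximal gradient: How long does it take to find the sparsity pattern?" arXiv:1712.03577.

[6] M. Díaz, P. Izquierdo Lehmann, H. Lu, and J. Yang, "Active set identification and rapid convergence for degenerate primal-dual problems," arXiv:2602.10436.

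[7] F. Pedregosa and D. Scieur, "Average-case acceleration through spectral density estimation," arXiv:2002.04756.

[8] C. Paquette, B. van Merriënboer, E. Paquette, and F. Pedregosa, "Halting time is predictable for large models: A universality property and average-case analysis," arXiv:2006.04299.

[9] L. Cunha, G. Gidel, F. Pedregosa, D. Scieur, and C. Paquette, "Only tails matter: Average-case universality and robustness in the convex regime," arXiv:2206.09901.

[10] J. Park, V. Ranjan, and B. Stellato, "Data-driven analysis of first-order methods via distributionally robust optimization," arXiv:2511.17834.

[11] J. E. Goodman, R. Pollack, and B. Sturmfels, "The intrinsic spread of a configuration in $\mathbb R^d$," *Journal of the AMS*, vol. 3, 1990.

[12] S. H. Lee and R. Vakil, "Mnëv–Sturmfels universality for schemes," arXiv:1202.3934.

[13] G. Pataki and A. Touzov, "How do exponential size solutions arise in semidefinite programming?" arXiv:2103.00041.

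[14] A. S. Lewis, "Active sets, nonsmoothness, and sensitivity," *SIAM Journal on Optimization*, vol. 13, 2002.

[15] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences*, vol. 2, 2009.

[16] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
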